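# On the equivalence of random-projection and projected-ecdf tests of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Cramér–von Mises and Anderson–Darling tests of uniformity on the hypersphere $\Omega_q$ integrate a univariate statistic over all directions. We determine when this integral can be replaced by an average over $m$ independent uniform directions. For fixed $q\ge2$, sample size $n\to\infty$ and $m\to\infty$, the two tests reach the same decision with probability tending to one, uniformly over all distributions on $\Omega_q$, if and only if $m/n^{(q-1)/(3q+1)}\to\infty$. The threshold is $n^{1/7}$ on the sphere and is below $n^{1/3}$ in every fixed dimension. Neither a density nor smoothness is assumed. The result follows from a sharp quantitative Cramér–Wold inequality, which limits the projected discrepancy that a small set of directions can carry. Its proof combines the Bourgain–Demeter decoupling theorem with a count of great circles. Up to a logarithmic factor, the same threshold gives the number of directions that the random-projection Kolmogorov–Smirnov test needs in order to be consistent whenever the integrated statistic diverges.

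**Keywords:** Cramér–Wold theorem; Decoupling; Directional data; Random projections; Uniformity.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations with distribution $\mu$ on $\Omega_q:=\{x\in\mathbb R^{q+1}:x'x=1\}$, and let $\nu$ be the uniform distribution. A basic problem of directional statistics is to test
$$\mathcal H_0:\mu=\nu\quad\text{vs.}\quad\mathcal H_1:\mu\ne\nu .$$
Projections reduce it to univariate problems in two ways. Cuesta-Albertos et al. (2009) test the projected sample along a few random directions and aggregate the outcomes. García-Portugués, Navarro-Esteban and Cuesta-Albertos (2023), henceforth GNC, integrate a quadratic statistic over all directions. GNC motivate this choice with empirical evidence that integration gives more power, at a higher computational cost. The question behind the comparison is how much a finite random set of directions can miss.

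For a fixed alternative, one random direction almost surely suffices for consistency (Cuesta-Albertos et al., 2007). This gives no control that is uniform in the alternative. The quantitative Cramér–Wold theorems of Bobkov and Götze (2024) and Cholaquidis (2026) bound a multivariate distance by the largest projected distance over a set of directions, which is a different question. For sliced divergences, Nadjahi et al. (2020) bound the Monte Carlo error by the variance across directions, and the power guarantee of Tran and Schreuder (2025) uses a number of directions proportional to $n$. Choi and Kim (2024) study the analogous trade-off for random Fourier features. In practice the number of directions is chosen by simulation; both GNC and Huang and Huo (2017) work with 50. We know of no earlier result that identifies the number needed to reproduce an integrated test uniformly over all distributions.

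We find this number for the Cramér–von Mises (CvM) and Anderson–Darling (AD) tests of GNC, in every fixed dimension $q\ge2$. It is governed by the exponent
$$\theta:=\frac{q-1}{3q+1}.$$
With many more than $n^\theta$ random directions, the averaged test reproduces the decision of the integrated test, whatever the distribution of the data. With many fewer, there are alternatives that the integrated test detects with probability tending to one, while the averaged test has only its nominal level as power. These alternatives are ripples along a great circle.

Section 2 states the results. Section 3 connects them with the concentration of spherical harmonics and gives the estimates on which they rest. Section 4 contains closing remarks. Proofs, required results and auxiliary lemmas are in Appendices A, B and C.

## 2 Random versus integrated projections

### 2.1 Genesis

Throughout, $q\ge2$ is fixed. For $\gamma\in\Omega_q$, let $F_{\mu,\gamma}$ be the cumulative distribution function (cdf) of $\gamma'X$ when $X\sim\mu$. The cdf $F_q:=F_{\nu,\gamma}$ does not depend on $\gamma$, and its density is proportional to $(1-t^2)^{q/2-1}$. We fix a Borel weight $w$ such that, for some positive constants,
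$$c_w\le w(u)\le \frac{C_w}{u(1-u)},\qquad 0<u<1. \tag{1}$$
This covers the CvM weight $w\equiv1$ and the AD weight $w(u)=1/(u(1-u))$. With $dW:=w(F_q)\,dF_q$, set
$$Q_\gamma(\mu):=\int_{-1}^1(F_{\mu,\gamma}-F_q)^2\,dW,\qquad D(\mu):=\int_{\Omega_q}Q_\gamma(\mu)\,\nu(d\gamma). \tag{2}$$
The discrepancy $D(\mu)$ is finite and vanishes only at $\mu=\nu$; see Proposition 2.

Let $\hat\mu_n$ be the empirical measure. Let $\gamma_1,\ldots,\gamma_m\sim\nu$ be independent of each other and of the sample. The projected-ecdf statistic of GNC and its random-projection version are
$$P_n^w:=nD(\hat\mu_n),\qquad P_{n,m}^w:=\frac nm\sum_{j=1}^mQ_{\gamma_j}(\hat\mu_n). \tag{3}$$
For the CvM and AD weights, $P_{n,m}^w$ is computed by sorting in $O(mn\log n)$ operations. The $U$-statistic form of $P_n^w$ involves a number of kernel evaluations of order $n^2$.

We write $a\lesssim b$ or $a=O(b)$ for a bound with a constant depending only on $q$ and $w$, and $a\asymp b$ for a two-sided bound. Subscripts on constants indicate further dependence.

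### 2.2 A quantitative Cramér–Wold theorem

The statistics in (3) can differ greatly only if much of the integral in (2) comes from a set of directions that is too small to be sampled. Our first theorem determines how small such a set can be.

**Theorem 1 (Quantitative Cramér–Wold inequality).** *Let $q\ge2$, let $w$ satisfy (1), and let $\varepsilon\in(0,1)$. There is $C_\varepsilon<\infty$ with the following properties.*

*i. For every probability measure $\mu$ on $\Omega_q$ and every Borel set $E\subset\Omega_q$,*
$$\int_EQ_\gamma(\mu)\,\nu(d\gamma)\le\varepsilon D(\mu)+C_\varepsilon\,\nu(E)^{1/\theta}. \tag{4}$$

*ii. There are distributions $\mu_k$ with densities at most $2$, and sets $E_k$, such that $0<D(\mu_k)\to0$,*
$$\nu(E_k)\le C_\varepsilon D(\mu_k)^\theta\quad\text{and}\quad\int_{E_k}Q_\gamma(\mu_k)\,\nu(d\gamma)\ge(1-\varepsilon)D(\mu_k).$$
*Hence the exponent $1/\theta$ in (4) cannot be increased.*

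Since $\mu$ is arbitrary, (4) applies to the empirical measure of any sample.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*i. Every $\mu$ satisfies $\nu\{\gamma:Q_\gamma(\mu)\ge D(\mu)/2\}\gtrsim D(\mu)^\theta$.*

*ii. For all $n,m\ge1$ and every fixed sample, with $\mathbb E_\gamma$ the expectation over the directions,*
$$\mathbb E_\gamma|P_{n,m}^w-P_n^w|\le\varepsilon P_n^w+C_\varepsilon\,n\,m^{-1/\theta}. \tag{5}$$

**Remark 1.** Inequality (4) and Corollary 1 extend to any null distribution $\mu_0$ whose density lies in $[a,1/a]$, with constants that depend on $\mu_0$ only through $a>0$. Here $F_q$ is replaced by $F_{\mu_0,\gamma}$ in (2) and in $dW$. The changes are listed after the proof of Theorem 1. In particular, (5) holds if such a $\mu_0$ has been estimated from the sample.

### 2.3 Equivalence of the tests

Fix $\alpha\in(0,1)$. The *integrated test* rejects when $P_n^w$ exceeds its null $(1-\alpha)$-quantile. The *averaged test* rejects when $P_{n,m}^w$ exceeds its null $(1-\alpha)$-quantile, computed conditionally on the directions. Probabilities and powers refer to both the sample and the directions.

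**Theorem 2 (Equivalence threshold).** *Let $q\ge2$, let $w$ satisfy (1), and let $m=m_n\to\infty$. The following are equivalent.*

*i. $m/n^\theta\to\infty$.*

*ii. $\mathbb E_\gamma|P_{n,m}^w-P_n^w|/(1+P_n^w)\to0$, uniformly over all samples of size $n$.*

*iii. The probability that the two tests reach different decisions tends to zero, uniformly over all distributions $\mu$ on $\Omega_q$.*

*iv. Along every sequence of distributions for which the power of the integrated test tends to one, so does the power of the averaged test.*

*Moreover, if $m/n^\theta\to0$, there are alternatives with densities converging uniformly to one along which the power of the integrated test tends to one and that of the averaged test tends to $\alpha$.*

For the dimensions $q=2,3,10$ simulated by GNC, the thresholds are $n^{1/7}$, $n^{1/5}$ and $n^{9/31}$.

### 2.4 The Kolmogorov–Smirnov aggregation

Cuesta-Albertos et al. (2009) use the smallest of the $m$ Kolmogorov–Smirnov $p$-values. Equivalently, their test rejects for large values of
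$$\mathrm{KS}_{n,m}:=\sqrt n\,\max_{j\le m}\,\sup_t|F_{\hat\mu_n,\gamma_j}(t)-F_q(t)|.$$
We again calibrate conditionally on the directions. Along alternatives $\mu_n$, the integrated statistic diverges in probability exactly when $nD(\mu_n)\to\infty$; see (13) below.

**Theorem 3.** *Let $q\ge2$, let $w$ satisfy (1), and let $m=m_n\to\infty$.*

*i. If $\liminf m/n^\theta>0$, the power of the $\mathrm{KS}_{n,m}$ test tends to one along every sequence with $nD(\mu_n)\to\infty$.*

*ii. If $m(\log n)^{(q-1)/2}/n^\theta\to0$, there is a sequence with $nD(\mu_n)\to\infty$ along which that power tends to $\alpha$.*

### 2.5 Fixed directions and atomic weights

The randomness of the directions is essential in Theorem 2. It is classical that finitely many projections do not determine a distribution. The next result quantifies this on $\Omega_q$.

**Proposition 1.** *For any $m$ fixed directions there is a distribution $\mu$ with density at most $2$ whose $m$ projected cdfs all equal $F_q$ and which satisfies $D(\mu)\gtrsim m^{-(q+1)/(q-1)}$.*

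Thus, for any deterministic design with $m=o(n^{(q-1)/(q+1)})$, there are alternatives under which $P_n^w$ diverges while each projected sample has exactly its null law. On $\Omega_2$, this is $n^{1/3}$ fixed directions against $n^{1/7}$ random ones.

**Remark 2.** Condition (1) excludes the atomic weights of the Rothman and Ajne tests, and some such restriction is needed. For the Ajne test, $Q_\gamma(\mu)=(F_{\mu,\gamma}(0)-1/2)^2$. Choose small $a_1,\ldots,a_q$ with $\sum_j a_j\ne0$ and $\sum_j a_jj^{r}=0$ for $r=1,3,\ldots,2q-3$. Let $\mu$ be rotationally symmetric about a pole $e$, with $e'X=\pm jh$ having probability $1/(2q)\pm a_j$, where $h$ is small. If $\gamma$ makes an angle $\vartheta$ with $e$, then
$$F_{\mu,\gamma}(0)-\tfrac12=2\sum_ja_j\Big\{F_{q-1}\Big(\frac{-jh\cot\vartheta}{(1-j^2h^2)^{1/2}}\Big)-\tfrac12\Big\}.$$
This has modulus $|\sum_j a_j|$ when $\sin\vartheta<h$, and it is $O((h/\sin\vartheta)^{2q-1})$ by Taylor's formula. So $D(\mu)\asymp h^q$, and a fixed fraction of it is carried by a set of measure of order $h^q$. For this weight, (4) fails with every exponent larger than one.

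## 3 Connection with the concentration of spherical harmonics

### 3.1 Spectral form of the discrepancy

Let $\mathcal E_k$ be the space of complex spherical harmonics of degree $k\ge1$. Its dimension is $d_k\asymp k^{q-1}$. The orthogonal projection $\Pi_k$ of $L^2(\nu)$ onto $\mathcal E_k$ has kernel $d_k\bar C_k(x'y)$, where $\bar C_k:=C_k^{(q-1)/2}/C_k^{(q-1)/2}(1)$ is the normalized Gegenbauer polynomial. This kernel also defines $\Pi_k\mu$. Norms without a subscript are $L^2$ norms.

**Proposition 2.** *For every probability measure $\mu$ and every $\gamma\in\Omega_q$,*
$$Q_\gamma(\mu)\lesssim\sum_{k\ge1}k^{-(q+1)}|\Pi_k\mu(\gamma)|^2,\qquad D(\mu)\asymp\sum_{k\ge1}k^{-(q+1)}\|\Pi_k\mu\|^2<\infty. \tag{6}$$

The second relation is a two-sided estimate for the Sobolev coefficients computed by GNC. The first reduces (4) to the concentration of the functions $\Pi_k\mu$ on a common set $E$.

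### 3.2 Gaussian beams

Let $\mathcal Z:=\{a+\mathrm ib:a,b\in\Omega_q,\ a'b=0\}$, with its rotation-invariant probability $dz$. We write $|\mathcal A|$ for the measure of $\mathcal A\subset\mathcal Z$. A prime denotes transposition without conjugation. Each $z=a+\mathrm ib$ determines the great circle $\mathcal C_z$ through $a$ and $b$. With $\operatorname{dist}$ the geodesic distance,
$$z'z=0,\qquad|z'x|=\cos\operatorname{dist}(x,\mathcal C_z).$$
The function $\varrho(z,z_1):=\min_s|z-e^{\mathrm is}z_1|\le2$ is a metric on the compact manifold of oriented great circles, equivalent to its Riemannian distance. That manifold has dimension $2q-2$, so a $\varrho$-ball of radius $r\le2$ has measure $\asymp r^{2q-2}$.

Fix an integer $K\ge1$, put $h:=K^{-1/2}$, and let $K\le k<2K$. The *Gaussian beam* $\phi_{z,k}(x):=c_k(z'x)^k\in\mathcal E_k$ is normalized in $L^2(\nu)$, so that $c_k^2\asymp h^{1-q}$. We compare it with the weight
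$$u_z(x):=h^{1-q}\big(1+\operatorname{dist}(x,\mathcal C_z)/h\big)^{-q},\qquad u_z(E):=\int_Eu_z\,d\nu .$$
We have $u_z(\Omega_q)\asymp1$. Since $\cos d\le e^{-d^2/2}$ on $[0,\pi/2]$,
$$|\phi_{z,k}(x)|\lesssim u_z(x)^{1/2}\exp\{-\operatorname{dist}(x,\mathcal C_z)^2/(4h^2)\}. \tag{7}$$

For $f\in L^2(\mathcal Z)$ define
$$T_kf:=d_k^{1/2}\int_{\mathcal Z}f(z)\phi_{z,k}\,dz,\qquad\rho_f:=\int_{\mathcal Z}|f(z)|^2u_z\,dz .$$
The operator $T_kT_k^*$ commutes with rotations, has range in the irreducible space $\mathcal E_k$, and has trace $d_k$. Schur's lemma gives the usual coherent-state identity
$$T_kT_k^*=\Pi_k,\qquad\text{hence}\qquad\|T_kf\|\le\|f\|. \tag{8}$$

**Proposition 3 (Weighted decoupling).** *Let $p:=2(q+1)/(q-1)$, $\delta>0$ and $L\ge1$. If $f\ne0$ is supported in a $\varrho$-ball of radius $Lh$, then*
$$\int|T_kf|^p\rho_f^{1-p/2}\,d\nu\le C_\delta L^\delta\|f\|^2. \tag{9}$$
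*If in addition $u_z(E)\le s$ whenever $f(z)\ne0$, then*
$$\|T_kf\|_{L^2(E)}\le C_\delta L^\delta s^{1/(q+1)}\|f\|. \tag{10}$$

Inequality (9) is a form of the refined decoupling of Guth et al. (2020), extended to manifolds by Iosevich et al. (2022). Inequality (10) is of the Mizohata–Takeuchi type obtained by Carbery et al. (2024) and, for eigenfunctions, by Liu and Xi (2026). Those estimates lose a factor $K^\delta$, which would blur the threshold in Theorem 2. We need a loss that depends only on $L$, so we give a full proof. It iterates the theorem of Bourgain and Demeter (2015), linearizing the phase at each scale in the manner of Beltran et al. (2020).

### 3.3 Exceptional great circles and positivity

The next result is the core of the argument. Once a small family of great circles is removed, no superposition of the remaining beams concentrates on $E$. The family is the same for all degrees in $[K,2K)$.

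**Proposition 4 (Exceptional great circles).** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $K\ge1$, let $E\subset\Omega_q$ be a Borel set, and put $M:=h^{1-q}\nu(E)$. There is a set $\mathcal N\subset\mathcal Z$, empty if $M\le c_\varepsilon$, such that*
$$|\mathcal N|\le C_\varepsilon h^{2q-2}M^3\qquad\text{and}\qquad\int_E|T_kf|^2\,d\nu\le\varepsilon\|f\|^2$$
*for all $k\in[K,2K)$ and all $f\in L^2(\mathcal Z)$ that vanish on $\mathcal N$.*

The case $M\le c_\varepsilon$ also follows from the $L^p$ bounds of Sogge (1986). It is the control of $\mathcal N$ for all larger $M$ that produces the exponent $\theta$.

A bounded function can place little energy on a small family of beams (Lemma 3). A probability measure need not have a bounded density, but its positivity is an adequate substitute. Let $U_t:=1+\sum_{k\ge1}e^{-tk}\Pi_k\mu$ be its Poisson integral.

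**Proposition 5 (Positivity).** *Let $\mu$ be a probability measure and $R\ge1$. For $K=1,2,4,\ldots$ one can write $U_{1/K}=g_K+b_K$ with*
$$\|g_K\|_\infty\lesssim R^q,\qquad\sum_KK^{-(q+1)}\|b_K\|^2\lesssim R^{-1}D(\mu).$$

## 4 Closing remarks

For the CvM and AD tests, the advantage of integrating over all directions disappears, uniformly over all distributions, exactly when the number of random directions outgrows $n^{(q-1)/(3q+1)}$. Below that order the advantage can be as large as possible.

The results have three limitations. The constants are not explicit, so they do not prescribe $m$ for a given $n$, and they say nothing when $q$ grows with $n$. Theorem 3 leaves a logarithmic gap for the Kolmogorov–Smirnov aggregation. Finally, the Rothman tests are not covered, and Remark 2 shows that their behaviour can be different.

## A Proofs

### A.1 Proofs of Section 2

These proofs use the results of Section 3, which are proved independently in Section A.2.

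*Proof of i in Theorem 1.* We may assume $\nu(E)>0$. For each $K=1,2,4,\ldots$, take $M=M_K$ and $\mathcal N=\mathcal N_K$ from Proposition 4. Take $g_K$ and $b_K$ from Proposition 5 with $R=1/\varepsilon$.

For $k\in[K,2K)$ let $f_k:=T_k^*\Pi_k\mu$. By (8), $T_kf_k=\Pi_k\mu$ and $\|f_k\|=\|\Pi_k\mu\|$. Splitting $f_k$ along $\mathcal N_K$ gives
$$\int_E|\Pi_k\mu|^2\,d\nu\le2\varepsilon\|\Pi_k\mu\|^2+2\int_{\mathcal N_K}|f_k|^2\,dz .$$
Now $f_k=e^{k/K}T_k^*(g_K+b_K)$, where $T_k^*g(z)=d_k^{1/2}\langle g,\phi_{z,k}\rangle$. We apply Lemma 3 to $g_K$, and we use $\sum_k\|T_k^*b_K\|^2\le\|b_K\|^2$. This yields
$$\sum_{K\le k<2K}\int_{\mathcal N_K}|f_k|^2\,dz\lesssim|\mathcal N_K|\,h^{1-q}\|g_K\|_\infty^2+\|b_K\|^2\le C_\varepsilon\nu(E)^3K^{q-1}+\|b_K\|^2 .$$
The left side vanishes unless $M_K>c_\varepsilon$, that is, unless $K>K_0:=(c_\varepsilon/\nu(E))^{2/(q-1)}$. Multiply by $K^{-(q+1)}$ and sum over $K$. By (6) and Proposition 5,
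$$\int_EQ_\gamma(\mu)\,\nu(d\gamma)\lesssim\varepsilon D(\mu)+C_\varepsilon\nu(E)^3\sum_{K>K_0}K^{-2}\le\varepsilon D(\mu)+C_\varepsilon'\,\nu(E)^{3+4/(q-1)} .$$
Since $3+4/(q-1)=1/\theta$, inequality (4) follows after rescaling $\varepsilon$. ∎

For Remark 1, note that $dF_q\lesssim w(F_{\mu_0,\gamma})\,dF_{\mu_0,\gamma}\lesssim(1-t^2)^{-1}dt$, with constants depending on $a$. The proof of Proposition 2 then gives (6) with $\mu-\mu_0$ in place of $\mu$ on the right sides. In the proof of Proposition 5, replace the threshold $2$ by $2/a$, replace $U_r-1$ by the Poisson integral of $\mu-\mu_0$, and subtract the bounded Poisson integral of $\mu_0$ from $g_K$. The proof above then applies to $\mu-\mu_0$.

*Proof of ii in Theorem 1.* Fix $z\in\mathcal Z$. For $0<\kappa\le1$, let $\mu_{k,\kappa}$ have density $1+\kappa\operatorname{Re}(z'x)^k$. Let
$$E_{k,r}:=\{\gamma:\operatorname{dist}(\gamma,\mathcal C_z)\le rk^{-1/2}\}.$$
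We have $\|\operatorname{Re}(z'x)^k\|^2\asymp k^{-(q-1)/2}$. By (6), $Q_\gamma(\mu_{k,\kappa})\lesssim\kappa^2k^{-(q+1)}e^{-k\operatorname{dist}(\gamma,\mathcal C_z)^2}$. Therefore
$$\begin{gathered}D(\mu_{k,\kappa})\asymp\kappa^2k^{-(3q+1)/2},\qquad\nu(E_{k,r})\lesssim r^{q-1}k^{-(q-1)/2},\\ \int_{E_{k,r}^c}Q_\gamma(\mu_{k,\kappa})\,\nu(d\gamma)\lesssim e^{-r^2/2}D(\mu_{k,\kappa}).\end{gathered} \tag{11}$$
Take $\kappa=1$ and $r$ large in terms of $\varepsilon$. ∎

*Proof of Corollary 1.* The set in i carries at least half of $D(\mu)$, so i follows from (4) with $\varepsilon=1/4$.

For ii, let $\bar Z$ be the mean of $m$ independent copies of an integrable $Z\ge0$. Truncation at a level $a>0$ gives
$$\mathbb E|\bar Z-\mathbb EZ|\le(a\,\mathbb EZ/m)^{1/2}+2\,\mathbb E[Z1_{\{Z>a\}}]. \tag{12}$$
Take $Z=nQ_\gamma(\hat\mu_n)$ and $a=\varepsilon^2mP_n^w$. By Markov's inequality, $\{Z>a\}$ has measure at most $(\varepsilon^2m)^{-1}$. By (4), the right side of (12) is at most $3\varepsilon P_n^w+2C_\varepsilon n(\varepsilon^2m)^{-1/\theta}$. ∎

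*Proof of Theorem 2.* The proof has four steps.

*Step 1: preliminaries.* In $\mathbb H:=L^2(\nu\otimes W)$ let $\Psi(x)(\gamma,t):=1_{\{\gamma'x\le t\}}-F_q(t)$. Then $\|\Psi(x)\|^2=\int F_q(1-F_q)\,dW\le C_w$. The map $\Psi$ is continuous, because rotations act continuously on $\mathbb H$. For a sample from $\mu_n$, put
$$H_n:=\sqrt n\,\mathbb E\Psi(X_1),\qquad G_n:=n^{-1/2}\sum_{i=1}^n\{\Psi(X_i)-\mathbb E\Psi(X_1)\}.$$
Then
$$P_n^w=\|G_n+H_n\|^2,\qquad\|H_n\|^2=nD(\mu_n),\qquad\mathbb E\|G_n\|^2\le C_w. \tag{13}$$
Likewise $P_{n,m}^w=\|G_n+H_n\|_m^2$, where $\|g\|_m^2:=m^{-1}\sum_j\int g(\gamma_j,t)^2\,dW(t)$ satisfies $\mathbb E_\gamma\|g\|_m^2=\|g\|^2$.

Write $G_n^0$ for $G_n$ under $\mathcal H_0$. By the central limit theorem in $\mathbb H$, it converges in law to a nonzero centred Gaussian element $G$. For every $H\in\mathbb H$, the law of $\|G+H\|^2$ has no atoms. The law of $\|G\|^2$ has support $[0,\infty)$, so it has a unique $(1-\alpha)$-quantile $c_\infty>0$.

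Under $\mathcal H_0$, the law of $nQ_\gamma(\hat\mu_n)$ does not depend on $\gamma$. By the central limit theorem in $L^2(W)$ it converges to a law with the same mean, so these variables are uniformly integrable. Hence (12) and $m\to\infty$ give $\|G_n^0\|_m^2-\|G_n^0\|^2\to0$ in probability. Consequently the critical values of both tests tend to $c_\infty$ in probability.

If $\mu_n\to\nu$ weakly, we can couple each $X_i$ with a uniform $X_i^0$ so that $\mathbb E\|\Psi(X_i)-\Psi(X_i^0)\|^2\to0$. We take the pairs independent of each other and of the directions. Then
$$\|G_n-G_n^0\|=o_{\mathbb P}(1),\qquad\|G_n\|_m=\|G_n^0\|+o_{\mathbb P}(1). \tag{14}$$
Suppose also that $H_n\to H$ weakly in $\mathbb H$. The covariance operator of $G_n^0$ is compact and does not depend on $n$, so $\langle G_n^0,H_n-H\rangle=o_{\mathbb P}(1)$. Thus
$$P_n^w=\|G_n^0+H\|^2+\|H_n\|^2-\|H\|^2+o_{\mathbb P}(1). \tag{15}$$

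*Step 2: i ⇒ ii ⇒ iii ⇒ iv.* The first implication follows from (5), and the last is immediate. Assume ii, and let $\mu_n$ be any sequence of distributions. It suffices to show that every subsequence has a further subsequence along which the probability of disagreement tends to zero.

We may thus assume $nD(\mu_n)\to\lambda\in[0,\infty]$. If $\lambda=\infty$, both statistics diverge by (13) and ii, and both tests reject with probability tending to one.

If $\lambda<\infty$, then (6) gives $\Pi_k\mu_n\to0$ for each $k\ge1$, so $\mu_n\to\nu$ weakly. We may also assume that $H_n$ converges weakly. By (15), $P_n^w$ has a limit law without atoms. By ii, $P_{n,m}^w-P_n^w=o_{\mathbb P}(1)$. Both critical values tend to $c_\infty$, so the decisions agree with probability tending to one.

*Step 3: iv ⇒ i.* Given $\lambda$ and $\kappa$ with $n\kappa^2/\lambda\to\infty$, take
$$\mu_n:=\mu_{k,\kappa},\qquad k:=\lceil(n\kappa^2/\lambda)^{2/(3q+1)}\rceil .$$
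Then $\mu_n\to\nu$ weakly. Let $\mathcal A_r$ be the event that no $\gamma_j$ lies in $E_{k,r}$. By (11),
$$\|H_n\|^2\asymp\lambda,\qquad m\,\nu(E_{k,r})\lesssim r^{q-1}\Big(\frac\lambda{\kappa^2}\Big)^\theta\frac m{n^\theta},\qquad\mathbb E\big[\|H_n\|_m^2\mid\mathcal A_r\big]\lesssim\lambda e^{-r^2/2}, \tag{16}$$
the last bound holding when $\nu(E_{k,r})\le1/2$.

Suppose that i fails, so that $m/n^\theta$ is bounded along a subsequence. Take $\kappa=1$, and fix $\lambda$ so large that $\|H_n\|^2\ge2c_\infty$ for large $n$. As a function of $\gamma$, $H_n$ lies in $\mathcal E_k$ with $k\to\infty$. Hence $H_n\to0$ weakly, and (15) shows that the power of the integrated test tends to one.

Next fix $r$ so large that the conditional mean in (16) is at most $c_\infty/32$. Along the subsequence, $\mathbb P(\mathcal A_r)=(1-\nu(E_{k,r}))^m$ is bounded away from zero. By Markov's inequality, so is the probability of $\{\|H_n\|_m^2\le c_\infty/16\}$. This event depends only on the directions. It is therefore independent of $\{\|G_n^0\|^2\le c_\infty/4\}$, whose probability has a positive limit. On the intersection of the two events, (14) gives
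$$(P_{n,m}^w)^{1/2}\le\tfrac34c_\infty^{1/2}+o_{\mathbb P}(1).$$
So the power of the averaged test does not tend to one, and iv fails.

*Step 4: the last assertion.* Let $r=r_n\to\infty$ so slowly that $r^qm/n^\theta\to0$. Take $\lambda=r$ and $\kappa=1/r$ in Step 3. Since $3\theta<1$, we have $n\kappa^2/\lambda\to\infty$, and (16) gives $\mathbb P(\mathcal A_r)\to1$. It also gives $\|H_n\|\to\infty$ and $\|H_n\|_m=o_{\mathbb P}(1)$. By (13) and (14), $P_n^w$ diverges while $P_{n,m}^w$ converges in law to $\|G\|^2$. ∎

*Proof of Theorem 3.* We use the facts (E1)–(E3) of Appendix B.

For i, we may take $w\equiv1$ by (6). Then $\sup_t|F_{\mu_n,\gamma}(t)-F_q(t)|^2\ge Q_\gamma(\mu_n)$. By Corollary 1, the probability that no $\gamma_j$ satisfies $Q_{\gamma_j}(\mu_n)\ge D(\mu_n)/2$ is at most $\exp\{-cmD(\mu_n)^\theta\}$ for some $c>0$. This tends to zero. By (E1), $\mathrm{KS}_{n,m}$ diverges in probability and its critical values are bounded.

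For ii, use the alternatives of Step 4 above, now with $r\to\infty$ so slowly that $rm(\log n)^{(q-1)/2}/n^\theta\to0$. Then $nD(\mu_n)\to\infty$. By (16), with probability tending to one no direction lies in $E_{k,2\sqrt{\log n}}$.

By the Funk–Hecke formula, $dF_{\mu_n,\gamma}=\{1+\kappa\operatorname{Re}(z'\gamma)^k\,\bar C_k\}\,dF_q$, and $|\bar C_k|\le1$. Hence $\sup_t|F_{\mu_n,\gamma}(t)-F_q(t)|\le n^{-2}$ outside that set. The centring of the statistic is therefore negligible.

The directions become dense in $\Omega_q$. By (E2), the conditional law of $\mathrm{KS}_{n,m}$ has the same limit under $\mu_n$ as under $\mathcal H_0$. By (E3) this limit has no atoms, so the power tends to $\alpha$. ∎

*Proof of Proposition 1.* Let $\mathcal V$ be the space of real $g\in\bigoplus_{k=1}^K\mathcal E_k$ such that $\Pi_kg(\gamma_j)=0$ for all $k\le K$ and $j\le m$. These are $mK$ linear conditions in a space of dimension $\asymp K^q$. We can therefore choose $K\asymp m^{1/(q-1)}$ with $\dim\mathcal V\gtrsim K^q$.

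Let $S$ be a maximal $1/(4K)$-separated subset of $\Omega_q$. By Bernstein's inequality on great circles, each $g\in\mathcal V$ is Lipschitz with constant $K\|g\|_\infty$. Hence $\|g\|_\infty\le\frac43\max_S|g|$.

Take a vertex $g$ of the compact polytope $\{g\in\mathcal V:\max_S|g|\le1\}$. It satisfies $|g|=1$ at no fewer than $\dim\mathcal V$ points of $S$. On the disjoint open caps of radius $1/(8K)$ about these points, $|g|\ge5/6$. Thus $\|g\|\gtrsim1$.

The density $1+\frac34g$ has the required projections by the Funk–Hecke formula. By (6), its discrepancy is $\gtrsim K^{-(q+1)}$. ∎

### A.2 Proofs of Section 3

*Proof of Proposition 2.* The second series in (6) converges because $\|\Pi_k\mu\|^2\le d_k$. Put $\Delta_\gamma:=F_{\mu,\gamma}-F_q$ and $\varpi(t):=(1-t^2)^{q/2}$. Integration by parts gives
$$\Pi_k\mu(\gamma)=-d_k\int_{-1}^1\frac{d\bar C_k}{dt}\,\Delta_\gamma\,dt .$$
The polynomials $d\bar C_k/dt$, $k\ge1$, are orthogonal for the weight $\varpi$. By the Gegenbauer differential equation, their squared norms are $\mathrm B(\frac12,\frac q2)\,k(k+q-1)/d_k$. Let $\pi_k$ be their normalized versions. Then
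$$\int\Delta_\gamma\pi_k\,dt=-\beta_k\Pi_k\mu(\gamma),\qquad\beta_k^2\asymp k^{-(q+1)} .$$

An integrable function on $[-1,1]$ is determined by its moments. So, whenever the first series in (6) is finite,
$$\Delta_\gamma=-\varpi\sum_k\beta_k\Pi_k\mu(\gamma)\,\pi_k,\qquad\int\Delta_\gamma^2\,\varpi^{-1}dt=\sum_k\beta_k^2|\Pi_k\mu(\gamma)|^2 .$$
Since $F_q(1-F_q)\asymp\varpi$ and $q\ge2$, condition (1) gives $dW\lesssim(1-t^2)^{-1}dt\le\varpi^{-1}dt$. This proves both upper bounds.

By orthogonality in $\gamma$,
$$D(\mu)=\sum_k\beta_k^2\|\Pi_k\mu\|^2\int\pi_k^2\varpi^2\,dW .$$
The $\pi_k$ are the orthonormal Gegenbauer polynomials of index $\lambda=(q+1)/2$. The squared coefficients of their three-term recurrence are
$$\frac{j(j+2\lambda-1)}{4(j+\lambda)(j+\lambda-1)}\le\frac14,$$
so $\int t^2\pi_k^2\varpi\,dt\le1/2$. By (1) and Jensen's inequality,
$$\int\pi_k^2\varpi^2\,dW\gtrsim\int(1-t^2)^{q-1}\pi_k^2\varpi\,dt\ge2^{1-q}.\qquad∎$$

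*Proof of Proposition 3.* Write $T:=T_k$ and $\phi_z:=\phi_{z,k}$. Let $I(f)$ be the left side of (9), with $I(0):=0$. Hölder's inequality gives
$$\int_E|Tf|^2\,d\nu\le I(f)^{2/p}\Big(\int_E\rho_f\,d\nu\Big)^{2/(q+1)},$$
so (10) follows from (9).

Let $A(L)$ be the supremum of $I(f)/\|f\|^2$ over all $f$ supported in a ball of radius $Lh$. Since $\varrho\le2$, we may assume $Lh\le2$. For such $f$, (7) and the Cauchy–Schwarz inequality give
$$|Tf(x)|\lesssim d_k^{1/2}\int|f(z)|\,u_z(x)^{1/2}\,dz\lesssim L^{q-1}\rho_f(x)^{1/2}. \tag{17}$$
Hence $A(L)\lesssim L^{2q+2}$.

We claim that there is $B_0=B_0(q)\ge2$ such that, for every $\varepsilon>0$ and every integer $N\ge8$,
$$A(L)\le C_{\varepsilon,N}\{B^\varepsilon A(L/B)+1\}\quad\text{if }B\ge B_0,\ \ B^4\le L\le B^N,\ \ Lh\le B^{-3}. \tag{18}$$

To deduce (9), put $B:=L^{1/N}$. If $B<B_0$, the bound $A(L)\lesssim L^{2q+2}$ suffices. Otherwise split $f$ into $O(B^{8q-8})$ disjointly supported pieces, each in a ball of radius $B^{N-4}h\le B^{-3}$. Since $\rho_f$ dominates the $\rho$ of each piece, Hölder's inequality gives $A(L)\lesssim B^{(8q-8)(p-1)}A(B^{N-4})$. Now apply (18) at $B^{N-4},\ldots,B^4$, and use $A(B^3)\lesssim B^{6q+6}$. The result is
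$$A(L)\le C_{\varepsilon,N}L^{\varepsilon+(14q+30)/N},$$
which proves (9).

It remains to prove (18). Put $\sigma:=Lh$ and $\ell:=B^3/(k\sigma^2)$. The assumptions give
$$\sigma\le B^{-3},\qquad Bh\le\sigma B^{-3},\qquad\ell\sigma\le h,\qquad k\ell^2\sigma^2=B^3\ell\le1. \tag{19}$$
Let $f$ be supported in the ball $\tau$ of radius $\sigma$ about $z_0=a+\mathrm ib$.

*Step 1: rotations that preserve the weights.* Let $J:=ba'-ab'$, so that $Jz_0=-\mathrm iz_0$ and $z_0'J=\mathrm iz_0'$. For $v=(t,Y)$, with $t$ a scalar and $Y$ a skew-symmetric matrix, put
$$O_v:=\exp\{\ell(tJ+\sigma Y)\},\qquad|v|^2:=|t|^2+\sum_{r<s}|Y_{rs}|^2 .$$
Let $v$ be real with $|v|\le1$, so that $O_v$ is a rotation. For $z\in\tau$ we have $|(J+\mathrm iI)z|\lesssim\sigma$. Therefore $|e^{\mathrm i\ell t}O_vz-z|\lesssim\ell\sigma\le h$, and $O_v$ moves $\mathcal C_z$ by $O(h)$. Thus, for all $x\in\Omega_q$ and $z\in\tau$,
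$$\operatorname{dist}(O_vx,\mathcal C_z)=\operatorname{dist}(x,\mathcal C_z)+O(h),\qquad u_z(O_vx)\asymp u_z(x). \tag{20}$$

*Step 2: local frequencies.* Fix $x$ and let $\tau_x:=\{z\in\tau:\operatorname{dist}(x,\mathcal C_z)\le Bh\}$. Suppose that $\tau_x$ is not empty. Then $\operatorname{dist}(x,\mathcal C_{z_0})\lesssim\sigma$ and $|Jx|=|z_0'x|=1-O(\sigma^2)$. Put $e:=Jx/|Jx|$.

For $z\in\tau_x$ let $\zeta:=z/(z'x)$, and let $\zeta_0:=z_0/(z_0'x)$. On $\{|z'x|\ge1/2\}$, the map $z\mapsto\zeta$ is bi-Lipschitz for $\varrho$. In particular $\zeta=\zeta_0+O(\sigma)$.

Since $\zeta'x=1$, we can write $\zeta=x+\eta+\mathrm i\omega$ with real $\eta,\omega\perp x$. The identities $\zeta'\zeta=0$ and $|\zeta|^2=2/|z'x|^2$ give
$$\eta'\omega=0,\qquad|\omega|^2=1+|\eta|^2,\qquad|\eta|=\tan\operatorname{dist}(x,\mathcal C_z)\lesssim\sigma B^{-3}.$$
Also $\operatorname{Im}\zeta_0=e/|Jx|$, so $|\omega-e|\lesssim\sigma$.

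Let $\sigma\xi_z$ be the projection of $\omega$ onto $\{x,e\}^\perp\cong\mathbb R^{q-1}$. Then $|\xi_z|\lesssim1$. Moreover $\eta'e=\eta'(e-\omega)$ and $\omega'e=(1+|\eta|^2-\sigma^2|\xi_z|^2)^{1/2}$. By (19),
$$\zeta=x+\mathrm ie+\mathrm i\sigma\xi_z+O(\sigma B^{-3}),\qquad\zeta'e=\mathrm i\big(1-\tfrac12\sigma^2|\xi_z|^2\big)+O(\sigma^2B^{-3}). \tag{21}$$
It follows that, for $z,z_1\in\tau_x$,
$$\sigma|\xi_z-\xi_{z_1}|\lesssim\varrho(z,z_1)\lesssim\sigma|\xi_z-\xi_{z_1}|+\sigma B^{-3}. \tag{22}$$

*Step 3: linearization of the phase.* In this step $v$ is complex, with $|v|\le2$. Put $\Xi:=t(J-\mathrm iI)+\sigma Y$, so that $O_v=e^{\mathrm i\ell t}e^{\ell\Xi}$. From $z_0'(J-\mathrm iI)=0$ we get $\zeta'\Xi=O(\sigma)$.

Both $\zeta$ and $\zeta_0$ are null vectors, so
$$\zeta'\zeta_0=-\tfrac12(\zeta-\zeta_0)'(\zeta-\zeta_0)=O(\sigma^2).$$
Also $\zeta'Yz_0=O(\sigma)$, because $z_0'Yz_0=0$. Since $\Xi z_0=-2\mathrm itz_0+\sigma Yz_0$, we obtain $\zeta'\Xi z_0=O(\sigma^2)$.

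Next, $(J-\mathrm iI)x=-\mathrm i\,\overline{z_0'x}\,z_0+O(\sigma)$. By induction, for $r\ge1$ the vector $\Xi^rx$ is a multiple of $z_0$ of size $O(C^r)$ plus a remainder of size $O(C^r\sigma)$, with $C=C(q)$. Hence $\zeta'\Xi^{r}x=O(C^r\sigma^2)$ for $r\ge2$, and
$$\zeta'e^{\ell\Xi}x=1+\ell\,\zeta'\Xi x+O(\ell^2\sigma^2),\qquad\ell\,\zeta'\Xi x=O(\ell\sigma).$$
Taking logarithms and using (19),
$$(\zeta'O_vx)^k=\exp\{k\ell\,\zeta'(tJ+\sigma Y)x+O(1)\}.$$
We insert (21), together with $k\ell=B^3/\sigma^2$ and $x'Yx=0$. This gives
$$\phi_z(O_vx)=\phi_z(x)\,e^{\mathrm i\varphi(v)}\exp\Big\{\mathrm iB^3\Big(\xi_z'Yx-\tfrac12|Jx|\,t\,|\xi_z|^2\Big)\Big\}\Phi_z(v). \tag{23}$$
Here $\varphi(v):=k\ell(|Jx|t+\sigma e'Yx)$ does not depend on $z$ and is real for real $v$. The function $\Phi_z$ is holomorphic and $O(1)$ on $|v|\le2$.

*Step 4: decoupling.* From now on $v$ is real. Fix a nonzero smooth function $\chi$ supported in $|v|\le1$. By Cauchy's estimates, the functions $\chi\Phi_z$ are uniformly bounded in the Schwartz class. A smooth frequency cutoff therefore gives functions $\Phi_z^\circ$, with Fourier support in the ball of radius $B$, such that $\|\chi\Phi_z-\Phi_z^\circ\|_p\le C_NB^{-Nq}$.

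Partition $\tau$ into the Voronoi cells $\tau_j$ of a maximal $\sigma/B$-separated subset, and put $f_j:=f1_{\tau_j}$. We discard the cells with $f_j=0$. Define
$$g_j(v):=d_k^{1/2}\int_{\tau_j\cap\tau_x}f(z)\phi_z(x)\exp\Big\{\mathrm iB^3\Big(\xi_z'Yx-\tfrac12|Jx|\,t\,|\xi_z|^2\Big)\Big\}\Phi_z^\circ(v)\,dz .$$
If $\tau_x$ is empty, set $g_j:=0$ and $\varphi:=0$.

For $z\in\tau\setminus\tau_x$ and $|v|\le1$, (7) and (20) give $|\phi_z(O_vx)|\lesssim e^{-B^2/8}u_z(x)^{1/2}$. Combining this with (23), (17) and $L\le B^N$,
$$\sum_j\big\|\chi(v)e^{-\mathrm i\varphi(v)}Tf_j(O_vx)-g_j(v)\big\|_{L^p(dv)}\le C_N\,\rho_f(x)^{1/2}. \tag{24}$$

Write $Y$ in an orthonormal basis that begins with $x$ and $e$. The projection $y$ of $Yx$ onto $\{x,e\}^\perp$ then consists of $q-1$ of the coordinates of $Y$. Freeze the other coordinates, and regard $g_j$ as a function of $B^3(y,-|Jx|t/2)\in\mathbb R^q$. Its Fourier support lies within $O(B^{-2})$ of
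$$\{(\xi_z,|\xi_z|^2):z\in\tau_j\cap\tau_x\}.$$
By (22), the sets $\{\xi_z:z\in\tau_j\cap\tau_x\}$ have diameter $O(1/B)$, and each ball of radius $1/B$ meets $O(1)$ of them. Theorem 4 therefore applies. Integrating over the frozen coordinates with Minkowski's inequality,
$$\Big\|\sum_jg_j\Big\|_p\le C_\varepsilon B^{\varepsilon/p}\Big(\sum_j\|g_j\|_p^2\Big)^{1/2}.$$

Let $\mathcal M_f(x):=\|\chi(v)\,Tf(O_vx)\|_{L^p(dv)}$. The last inequality and (24) give
$$\mathcal M_f\le C_{\varepsilon,N}\Big\{B^{\varepsilon/p}\Big(\sum_j\mathcal M_{f_j}^2\Big)^{1/2}+\rho_f^{1/2}\Big\}.$$
Here we used that the left side of (24) is in fact at most $C_NB^{-N}\rho_f^{1/2}$, and that we may assume $\varepsilon\le1$. Since $\rho_f=\sum_j\rho_{f_j}$, Hölder's inequality turns this into
$$\mathcal M_f^p\,\rho_f^{1-p/2}\le C_{\varepsilon,N}\Big\{B^\varepsilon\sum_j\mathcal M_{f_j}^p\,\rho_{f_j}^{1-p/2}+\rho_f\Big\}.$$

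Finally we integrate in $x$. By (20), Fubini's theorem and the rotation invariance of $\nu$,
$$\int\mathcal M_f^p\,\rho_f^{1-p/2}\,d\nu\asymp I(f),$$
and the same holds for each $f_j$. Since $I(f_j)\le A(L/B)\|f_j\|^2$ and $\int\rho_f\,d\nu\lesssim\|f\|^2$, this proves (18). ∎

*Proof of Proposition 4.* Let $\mathcal Z_s:=\{z:u_z(E)>s\}$. This set is empty if $s\ge M$, because $u_z\le h^{1-q}$. By Lemma 1,
$$d_k|\mathcal Z_s|\lesssim s^{-(q+1)}M^2. \tag{25}$$
Put $\delta:=1/(4(q+1)^2)$. The constants $\Lambda\ge1$ and $a\in(0,1)$ will be chosen below. Take $L_0\in[\Lambda(1+M)^4,2\Lambda(1+M)^4)$ such that $L_0h$ is an integer power of two. Define
$$s_0:=a(1+M)^{-1/(q+1)},\qquad\mathcal N:=\mathcal Z_{s_0}.$$
If $M\le a/2$, then $s_0\ge M$ and $\mathcal N$ is empty. Otherwise (25) gives $|\mathcal N|\le C_ah^{2q-2}M^3$.

Let $f$ vanish on $\mathcal N$. The manifold of oriented great circles is a finite disjoint union of Borel sets of diameter at most one, each bi-Lipschitz equivalent to a subset of $\mathbb R^{2q-2}$. At the cost of a constant, we may assume that $f$ is supported in one of them. For a dyadic cube $\tau$ in that chart, write $f_\tau:=f1_\tau$.

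We use a Whitney decomposition, as in Tao et al. (1998) and Blair and Sogge (2017). Call two dyadic cubes of equal side *neighbours* if their closures meet. Call them *related* if they are not neighbours but their parents are. Then $\int_E|T_kf|^2\,d\nu$ is the sum of the terms
$$\int_ET_kf_\tau\,\overline{T_kf_{\tau_1}}\,d\nu$$
over the neighbouring pairs of side $L_0h$ and the related pairs of side $Lh$, with $L=L_0,2L_0,4L_0,\ldots$. Each cube has $O(1)$ neighbours and $O(1)$ related cubes.

By (10), the neighbouring pairs contribute at most a constant times
$$L_0^{2\delta}s_0^{2/(q+1)}\|f\|^2\lesssim\Lambda^{2\delta}a^{2/(q+1)}\|f\|^2 .$$

For a related pair of side $Lh$, put $s:=L^{-1/(2q+2)}$. Split $f_\tau=f_\tau^\sharp+f_\tau^\flat$, where $f_\tau^\sharp:=f_\tau1_{\mathcal Z_s}$, and split $f_{\tau_1}$ in the same way. By (10),
$$\|T_kf_\tau^\flat\|_{L^2(E)}\lesssim L^{-\delta}\|f_\tau\|.$$
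By (8), the terms with a $\flat$ factor are therefore $O(L^{-\delta}\|f_\tau\|\|f_{\tau_1}\|)$.

The two cubes are at $\varrho$-distance $\gtrsim Lh$. So Lemma 2, the Cauchy–Schwarz inequality and (25) give
$$\int|T_kf_\tau^\sharp|\,|T_kf_{\tau_1}^\sharp|\,d\nu\lesssim L^{-1}d_k|\mathcal Z_s|\,\|f_\tau\|\|f_{\tau_1}\|\lesssim M^2L^{-1/2}\|f_\tau\|\|f_{\tau_1}\| .$$
Summing over pairs and scales, the related pairs contribute at most a constant times
$$(L_0^{-\delta}+M^2L_0^{-1/2})\|f\|^2\lesssim\Lambda^{-\delta}\|f\|^2 .$$
Choose $\Lambda$ large and then $a$ small, both depending only on $\varepsilon$ and $q$. ∎

*Proof of Proposition 5.* We have $U_t(x)=\int\mathcal K_t(x,y)\,\mu(dy)$, where the Poisson kernel satisfies
$$\mathcal K_t(x,y)=\frac{1-e^{-2t}}{|x-e^{-t}y|^{q+1}}\asymp\frac t{(t+\operatorname{dist}(x,y))^{q+1}},\qquad0<t\le2 .$$
If $K\le R$, then $U_{1/K}\lesssim R^q$, and we take $b_K=0$.

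Otherwise put $r:=R/K<1$. Since $\mu\ge0$, the kernel estimate gives
$$U_{1/K}\lesssim R^qU_r,\qquad U_{r+1/K}\asymp U_r,\qquad U_r(y)\asymp U_r(x)\ \text{ if }\operatorname{dist}(x,y)\le r .$$
Let $V:=U_r1_{\{U_r>2\}}$. By the last relation, there is $C_1=C_1(q)$ such that
$$U_r(x)\lesssim\int\mathcal K_r(x,y)V(y)\,\nu(dy)\qquad\text{whenever }U_r(x)>C_1 .$$
Set $b_K:=U_{1/K}1_{\{U_r>C_1\}}$ and $g_K:=U_{1/K}-b_K$. Then $\|g_K\|_\infty\lesssim R^q$. By the symmetry and the semigroup property of the kernel,
$$\|b_K\|^2\lesssim R^q\int_{\{U_r>C_1\}}U_{1/K}U_r\,d\nu\lesssim R^q\int U_{r+1/K}V\,d\nu\lesssim R^q\|U_r-1\|^2 .$$
Therefore
$$K^{-(q+1)}\|b_K\|^2\lesssim R^{-1}\sum_{k\ge1}r^{q+1}e^{-2rk}\|\Pi_k\mu\|^2 .$$
As $K$ runs over powers of two, $r$ runs over a geometric progression, and $\sum_rr^{q+1}e^{-2rk}\lesssim k^{-(q+1)}$. Now (6) completes the proof. ∎

## B Required results

**Theorem 4 (Bourgain and Demeter, 2015).** *Let $q\ge2$, $p=2(q+1)/(q-1)$, $C_0\ge1$, $B\ge1$ and $\varepsilon>0$. Let $\xi_j\in\mathbb R^{q-1}$ satisfy $|\xi_j|\le C_0$, and suppose that each ball of radius $1/B$ contains $\xi_j$ for at most $C_0$ indices $j$. Let $g_j$ be Schwartz functions on $\mathbb R^q$ with Fourier support in*
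$$\{(\xi,s):|\xi-\xi_j|\le C_0/B,\ \ |s-|\xi|^2|\le C_0/B^2\}.$$
*Then $\|\sum_jg_j\|_p\le C_{\varepsilon,C_0}B^\varepsilon(\sum_j\|g_j\|_p^2)^{1/2}$.*

This is their Theorem 1.1 for the paraboloid at the critical exponent. The constant $C_0$ is accommodated by a parabolic dilation and by splitting the indices into boundedly many separated families.

We also use three facts on the empirical process $\sqrt n(F_{\hat\mu_n,\gamma}(t)-F_{\mu,\gamma}(t))$, which is indexed by the Vapnik–Chervonenkis class of caps.

- **(E1)** The expectation of its supremum norm is bounded uniformly in $n$ and $\mu$ (van der Vaart and Wellner, 1996, Section 2.14.1).
- **(E2)** If $\mu_n\to\nu$ in total variation, the process under $\mu_n$ converges weakly, in the supremum norm, to the $\nu$-Brownian bridge. The paths of this bridge are continuous in $(\gamma,t)$ (ibid., Section 2.8.3).
- **(E3)** The supremum norm of a nonzero centred Gaussian process with continuous paths on a compact metric space has a law without atoms (Tsirelson, 1975).

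## C Auxiliary results

The first lemma expresses that two points determine a great circle. The argument goes back to the X-ray estimate of Drury (1983).

**Lemma 1.** *For every Borel set $E\subset\Omega_q$, $\int u_z(E)^{q+1}\,dz\lesssim\nu(E)^2$.*

*Proof.* We have
$$u_z(x)=\int_0^\infty1_{\{\operatorname{dist}(x,\mathcal C_z)\le a\}}\,\lambda(da),\qquad\lambda(da):=qh^{-q}(1+a/h)^{-q-1}da,$$
and $\int a^{q-1}\lambda(da)\lesssim1$.

A cap of radius $r$ meets the $a$-neighbourhood of a great circle in a set of measure $O(ra^{q-1})$. Hence $u_z$ gives mass $O(r)$ to such a cap. Take $r$ to be a small multiple of $u_z(E)$. For every $x$, at least half of the $u_z$-mass of $E$ then lies at distance at least $r$ from both $x$ and $-x$. So
$$u_z(E)^{q+1}\lesssim\int_E\int_Eu_z(x)u_z(y)\sin^{q-1}(\operatorname{dist}(x,y))\,\nu(dx)\,\nu(dy).$$

It remains to show that $\int u_z(x)u_z(y)\,dz\lesssim\sin^{1-q}d$, where $d:=\operatorname{dist}(x,y)$. By the representation of $u_z$, it suffices to prove
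$$\big|\{z:\operatorname{dist}(x,\mathcal C_z)\le a,\ \operatorname{dist}(y,\mathcal C_z)\le b\}\big|\lesssim(ab/\sin d)^{q-1}.$$
By symmetry assume $a\le b$. We may also assume $a\le1/2$, since otherwise the bound is trivial.

Fix the circle and rotate the pair instead. Then $x$ is uniform and $y=x\cos d+\eta\sin d$, with $\eta$ uniform on the unit sphere of $x^\perp$. Let $S$ be the projection onto the orthogonal complement of the plane of the circle. The event in question implies $|Sx|\le a$, which has probability $O(a^{q-1})$. It also implies $|S\eta|\le2b/\sin d$.

When $|Sx|\le1/2$, the restriction of $S$ to $x^\perp$ has a one-dimensional kernel, and its other singular values are at least $\sqrt3/2$. So $\eta$ lies within $O(b/\sin d)$ of one of two points. This has conditional probability $O((b/\sin d)^{q-1})$. ∎

**Lemma 2.** *If $0<\varrho(z,z_1)\le1$, then $\int|\phi_{z,k}|\,|\phi_{z_1,k}|\,d\nu\lesssim h/\varrho(z,z_1)$.*

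*Proof.* Write $\varrho:=\varrho(z,z_1)$, and let $\vartheta_1\le\vartheta_2$ be the principal angles between the planes of the two circles. Then
$$\varrho^2=4-2|z'\bar z_1|=4-2|\cos\vartheta_1\pm\cos\vartheta_2| .$$
Since $\varrho\le1$, the sign is $+$, and hence $\vartheta_2\ge\varrho/\sqrt2$.

The point of $\mathcal C_z$ at angle $s$ from the first principal vector is at distance at least $|\sin s|\sin\vartheta_2$ from $\mathcal C_{z_1}$. So the $a$-neighbourhoods of the two circles meet in a set of measure $O(a^q/\varrho)$. By (7), the integral is at most a constant times
$$h^{1-q}\sum_{j\ge1}e^{-(j-1)^2/4}(jh)^q/\varrho\lesssim h/\varrho .\qquad∎$$

**Lemma 3.** *For every bounded $g$ and every $z\in\mathcal Z$, $\sum_{K\le k<2K}|\langle g,\phi_{z,k}\rangle|^2\lesssim h^{q-1}\|g\|_\infty^2$.*

*Proof.* Let $\psi(x):=|z'x|^{K/2}$, so that $\|\psi\|^2\asymp h^{q-1}$. The functions $\phi_{z,k}/\psi$, $K\le k<2K$, transform by distinct characters under rotations along $\mathcal C_z$. They are therefore orthogonal. Their norms are $O(1)$, because $|\phi_{z,k}|/\psi\le c_k\psi$. Apply Bessel's inequality to $g\psi$. ∎
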